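# Finite Sample Limits of Testing Mean-Square Stability in Bilinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginally mean-square stable bilinear system can be identified from one short trajectory driven by Gaussian inputs. We determine how much data is needed to check this stability hypothesis. Let $n$ be the state dimension and $\rho$ the spectral radius of the second moment dynamics. Deciding between $\rho\le1$ and $\rho\ge R$ takes $e^{\Omega(n)}$ samples when $R<2e^{\gamma}\approx3.562$, where $\gamma$ is Euler's constant, and polynomially many when $R\ge2e^\gamma$. For $R=1+\eta$ and a fixed number of inputs, the sample complexity is $\Theta(1)^n\,\eta^{-2n}\log^{1-2n}(1/\eta)$. The lower bounds hold for fully observed systems with bounded matrices and isotropic noise, and the upper bounds need no assumption on the matrices. We also show that an estimator can certify the excitation accumulated over order $\log T$ steps of a trajectory of length $T$, and no more.

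## I. Introduction

The stability of a bilinear system depends on the input used to probe it. Sattar, Oymak and Ozay [1] showed that least squares identifies a system with $n$ states and $m$ inputs at rate $\sqrt{n(m+1)/T}$, up to logarithmic factors, provided it is marginally mean-square stable. They note that stronger inputs improve the estimate up to a level $\sigma_{u,\max}$, beyond which the hypothesis fails. Both the hypothesis and $\sigma_{u,\max}$ depend on the unknown matrices. One would therefore like to strengthen their guarantee so that the trajectory also reveals whether the hypothesis holds. In this paper, we determine the cost of this strengthening.

The analysis in [1] adapts the small-ball method of [2]. Later work treats partial observations [3] and bounded noise [4], the latter under the same stability hypothesis; see the tutorial [5]. Learning stability itself has been studied for switched systems [6] and for linear systems [7]. The closest result is [7], which bounds the error of a plug-in spectral radius by a multiple of $T^{-1/(2n)}$. Exponential lower bounds are known for identifying under-excited linear systems [8], whereas here every state is excited directly. To our knowledge, the sample complexity of testing mean-square stability of a bilinear system has not been determined before.

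Our contributions are the following. (i) We find the exact threshold, $R=2e^\gamma$, between exponential and polynomial sample complexity. Linear systems have no such threshold. (ii) We find the exact dependence on a small margin in every dimension, including the power of the logarithm. (iii) The authors of [1] leave open how to capture the excitation accumulated over several steps. We give a certified error bound that uses order $\log T$ steps, and prove that this order is optimal.

## II. Preliminaries and Problem Setup

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. The letters $c,C$ denote positive universal constants that may change between lines. We write $\log_+x=\log\max(1,x)$. For a standard normal $g$, we set
$$R_\star:=\exp(-\mathbb E\log g^2)=2e^\gamma .$$

### A. Bilinear dynamical systems

We study the model of [1] with $n,m\ge1$, started at $x_0=0$:
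$$x_{t+1}=A_0x_t+\sum_{k=1}^m u_t[k]A_kx_t+w_{t+1}.$$

**Assumption 1.** The vectors $u_t\sim\mathcal N(0,\sigma_u^2I_m)$ and $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are mutually independent, and $\sigma_u,\sigma_w>0$ are known.

After rescaling the state and absorbing $\sigma_u$ into $A_1,\dots,A_m$, we take $\sigma_u=\sigma_w=1$. Put $d=n(m+1)$, $A=[A_0\ \cdots\ A_m]$ and $\tilde x_t=[1\ u_t^\top]^\top\otimes x_t$, so that $x_{t+1}=A\tilde x_t+w_{t+1}$. We observe $\{(u_t,x_t,x_{t+1})\}_{t=0}^T$. The $\sigma$-field $\mathcal F_t$ is generated by the states and inputs up to time $t$.

### B. Mean-square stability and its testing

Define
$$\Phi_A(X)=\sum_{k=0}^mA_kXA_k^\top,\qquad \Gamma_L(A)=\sum_{t=0}^{L-1}\Phi_A^t(I),\qquad G_L(A)=I_{m+1}\otimes\Gamma_L(A).$$
We omit $A$ when it is clear. Then $\Gamma_L=\mathbb E\,x_Lx_L^\top$ and $G_L=\mathbb E\,\tilde x_L\tilde x_L^\top$. Let $\rho_A$ be the spectral radius of $\sum_kA_k\otimes A_k$. The hypothesis of [1] is $\rho_A\le1$.

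We use two standard facts about positive maps [9]. If $\Phi(P)\preceq rP$ for some $P\succ0$, then $\rho_A\le r$. Also, some nonzero $P\succeq0$ satisfies $\sum_kA_k^\top PA_k=\rho_AP$.

**Definition 1.** For $R>1$, let $T^\star(R)$ be the least $T\ge1$ for which some test, with probability at least $2/3$, answers "stable" whenever $\rho_A\le1$ and "unstable" whenever $\rho_A\ge R$.

The next three lemmas are proved at the end of Section III. The first controls long-horizon Gramians by short-horizon ones, with constants that do not depend on the matrices.

**Lemma 1.** Suppose $\rho_A\le1$.

(a) If $Q\succ0$, $\Phi(Q)\preceq e^\theta Q$ and $0<\eta\le\theta\le1$, then $\Phi^t(Q)\preceq4(4\theta/\eta)^{2n-2}e^{\eta t}Q$ for all $t\ge0$.

(b) If $L\ge10n$, $0<\eta\le10n/L$ and $t\ge1$, then
$$P_\eta:=\sum_{s\ge0}e^{-\eta s}\Phi^s(I)\preceq4\Big(\frac{80n}{\eta L}\Big)^{2n-1}\Gamma_L,\qquad \Gamma_t\preceq(90t)^{2n-1}\Gamma_L .$$

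**Lemma 2.** Let $A,A'$ be arbitrary, $L\ge10n$, and $\epsilon=\|(A'-A)G_L(A)^{1/2}\|$.

(a) If $L\epsilon^2\le1/12$, then $\Gamma_L(A)/6\preceq\Gamma_L(A')\preceq6\Gamma_L(A)$.

(b) If $0<\eta\le10n/L$ and $24\epsilon^2\le\eta\,\big(\eta L/(80n)\big)^{2n-1}$, then $|\log_+\rho_A-\log_+\rho_{A'}|\le2\eta$.

**Lemma 3.** (a) Let $Y$ be a Gaussian vector of any mean, with $\mathbb E\|Y\|^2=1$, and let $\xi=\log\|Y\|^2$. Then $\mathbb E\|Y\|^4\le3$, $\mathbb E\xi\ge-\log R_\star$ and $\mathbb Ee^{|\xi|/4}\le C$.

(b) For any system, $L\ge1$ and $\mathcal F_j$-measurable $v\ne0$, let $Z=v^\top\tilde x_{j+L}$ and $s^2=\mathbb E[Z^2\mid\mathcal F_j]$. Then
$$s^2\ge v^\top G_Lv,\qquad\mathbb E[Z^4\mid\mathcal F_j]\le3^{L+1}s^4,\qquad\mathbb E[\log Z^2\mid\mathcal F_j]\ge\log s^2-(L+1)\log R_\star .$$

## III. Testing Mean-Square Stability

Our first result says which violations of the hypothesis can be detected from polynomially many samples.

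**Theorem 1 (Sharp threshold).** For all $n,m\ge1$:

(i) If $1<R<R_\star$, then $T^\star(R)\ge c_Re^{c_Rn}$, where $c_R>0$ depends only on $R$. For each $\rho_0\in[0,1]$, this many samples are needed to distinguish two known systems with $A_0=0$ and $\max_k\|A_k\|\le3$, whose values of $\rho_A$ are $\rho_0$ and $R$.

(ii) If $R\ge R_\star$, then $T^\star(R)\le Cn^4\log^2(2n)$.

When $A_0=0$, the largest admissible input level is $\sigma_{u,\max}=\sigma_u/\sqrt{\rho_A}$. Taking $\rho_0=0$ and $R=3.5$, exponentially many samples are needed even to tell $\sigma_{u,\max}=\infty$ from $\sigma_{u,\max}<0.54\,\sigma_u$.

The number $R_\star$ is familiar as the stationarity boundary of the scalar ARCH(1) model [10]. Below it, mean-square growth can be carried entirely by rare input sequences. The next result measures this effect near the stability boundary.

**Theorem 2 (Sample complexity).** For $0<\eta\le1/2$, let $\mathsf T(\eta)=\eta^{-2n}\log^{1-2n}(1/\eta)$. Then
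$$c^n\,\mathsf T(\eta)\ \le\ T^\star(1+\eta)\ \le\ C^n(m+1)^{10}\,\mathsf T(\eta).$$

In words, for fixed $n$ and $m$, the smallest margin detectable from $T$ samples has exact order
$$\frac1{\log T}\Big(\frac{\log T}{T}\Big)^{1/(2n)}.\tag{1}$$
The upper bound comes from an estimator whose error guarantee is valid without any stability hypothesis.

**Theorem 3 (Certified identification).** Let $L\ge10n$, $T\ge2$ and $T\ge C\,6^L(nd\log T)^4$. Algorithm 1 below either abstains or returns an estimate $\hat A$, and the following hold.

(i) For every $A$, with probability at least $0.9$, it abstains or
$$\|(\hat A-A)\,G_L(\hat A)^{1/2}\|_F^2\le Cnd/T .$$

(ii) If $\rho_A\le1$, it abstains with probability at most $0.1$.

Conversely, fix $n$ and $m$. No algorithm satisfies (i) and (ii), whatever the constant in (i), along a sequence with $T\to\infty$ and $L/\log T\to\infty$.

The bound in [1] uses one step of excitation, for which $G_1=I$. Theorem 3 allows order $\log T$ steps.

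### A. Proof of Theorem 1

*(a) A hard pair:* We use the classical corner perturbation of a Jordan block. Let $1<R<R_\star$, $\lambda=\sqrt{\rho_0}$ and $\Delta=\sqrt R-\lambda\in(0,2)$. Let $N$ be the nilpotent shift with $Ne_i=e_{i+1}$, and set
$$J=\lambda I+2N,\qquad J'=J+\epsilon\,e_1e_n^\top,\qquad\epsilon=2(\Delta/2)^n .$$
Both matrices have norm at most $3$. The eigenvalues of $J'$ are $\lambda+\Delta\omega$ with $\omega^n=1$. Take $A_1=J$ or $A_1=J'$, with all other $A_k$ zero. These systems have $\rho_A=\rho_0$ and $\rho_A=R$. Call their laws $\mathbb P$ and $\mathbb P'$.

Write $g_t=u_t[1]$. The two conditional means of $x_{t+1}$ differ by $Y_te_1$, where $Y_t=\epsilon g_tx_t[n]$. Under $\mathbb P$,
$$\mathbb E[Y_t^2\mid\text{inputs}]=\sum_{s=0}^{t-1}\epsilon^2\|e_n^\top J^s\|^2\,(g_tg_{t-1}\cdots g_{t-s})^2 .$$
For $0<z\le2$,
$$\epsilon\|e_n^\top J^s\|\le\epsilon\sum_{j\le\min(s,n-1)}\binom sj2^j\lambda^{s-j}\le\Delta^nz^{1-n}(\lambda+z)^s .$$
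Let $0<\beta<1$ and $\mu_\beta=\mathbb E|g|^{2\beta}\le1$. We use $\min(1,y)\le y^\beta$, conditional Jensen, and subadditivity of $y^\beta$. Whenever $(\lambda+z)^{2\beta}\mu_\beta<1$, these give
$$\mathbb E\min(1,Y_t^2)\le q:=\frac{(\Delta^nz^{1-n})^{2\beta}}{1-(\lambda+z)^{2\beta}\mu_\beta}.\tag{2}$$

*(b) Indistinguishability:* Let $\mathcal E=\{\sum_{t\le T}Y_t^2\le1/9\}$. Since $Y_0=0$, Markov's inequality and (2) give $\mathbb P(\mathcal E^c)\le9Tq$.

Let $\mathbb P''$ be the law of the process that uses $J'$ at step $t$ if $\sum_{s\le t}Y_s^2\le1/9$, and $J$ otherwise. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P'')\le1/18$. By Pinsker's inequality, their total variation distance is at most $1/6$. Since $\mathbb P'$ and $\mathbb P''$ agree on $\mathcal E$, every event $\mathcal S$ satisfies
$$\mathbb P'(\mathcal S)\ge\mathbb P''(\mathcal S\cap\mathcal E)\ge\mathbb P(\mathcal S)-9Tq-1/6 .$$
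A successful test therefore requires
$$T\ge1/(54q).\tag{3}$$

Choose $z$ so that $\lambda+z=r:=(\sqrt R+\sqrt{R_\star})/2$. As $\beta\to0$ we have $\mu_\beta^{1/\beta}\to1/R_\star$, so some $\beta$ depending only on $R$ has $r^{2\beta}\mu_\beta<1$. Since $\Delta/z\le\sqrt R/r<1$, the number $q$ is exponentially small in $n$. This proves (i).

*(c) A test for large margins:* Let $L=10n$, $T_0=nL$, $T>T_0$ and $X=[x_L\ x_{2L}\ \cdots\ x_{nL}]$. The matrix $X$ is almost surely invertible. Define
$$D=\max_{1\le t\le T}\log\|X^{-1}x_t\|_{\ell_1}^2\ge0,\qquad h=C_0n^2\log T,$$
where $C_0$ is a large constant. The test answers "unstable" if and only if $D\ge h$.

Suppose $\rho_A\le1$, and put $y_t=\Gamma_L^{-1/2}x_t$ and $M=\max_{t\le T}\|y_t\|$. Lemma 1(b) gives $\mathbb EM^2\le nT(90T)^{2n-1}$.

The number $|\det(\Gamma_L^{-1/2}X)|$ is the product over $j$ of the distance from $y_{jL}$ to the span of the earlier columns. This distance is at least $|v^\top y_{jL}|$, where $v$ is an $\mathcal F_{(j-1)L}$-measurable unit normal to that span. Lemma 3(b) thus gives
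$$\mathbb E\log\det(\Gamma_L^{-1/2}X)^2\ge-n(L+1)\log R_\star .$$
By Cramer's rule and Hadamard's inequality, $\|X^{-1}x_t\|_{\ell_1}\le nM^n/|\det(\Gamma_L^{-1/2}X)|$. Hence $\mathbb ED\le Cn^2\log T$, and $\mathbb P(D\ge h)\le1/3$ for large $C_0$.

*(d) Power of the test:* Suppose $\rho_A\ge R_\star$. Take a nonzero $P\succeq0$ with $\sum_kA_k^\top PA_k=\rho_AP$, and let $\psi_t=\log\|x_t\|_P^2$ for $t\ge1$. The triangle inequality gives
$$D\ge\max_{t\le T}\psi_t-\max_{s\le T_0}\psi_s .\tag{4}$$
In this step we condition on past states only. Then $x_{t+1}$ is conditionally Gaussian, and $\|x_{t+1}\|_P^2$ has conditional mean $\rho_A\|x_t\|_P^2+\operatorname{tr}P$. Set
$$\zeta_{t+1}=\psi_{t+1}-\log\big(\rho_A\|x_t\|_P^2+\operatorname{tr}P\big)+\log R_\star\ \le\ \psi_{t+1}-\psi_t .$$
By Lemma 3(a), conditionally on the past, $\mathbb E\zeta_{t+1}\ge0$ and $\mathbb Ee^{|\zeta_{t+1}|/4}\le C$. The Paley–Zygmund inequality gives $\zeta_{t+1}\ge\log(R_\star/2)>0$ with conditional probability at least $1/12$. Its conditional second moment is therefore at least $c$.

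For large $C_0$, the variable $\zeta_*=\max_{t\le T}|\zeta_t|$ satisfies $\mathbb E\zeta_*^2\le C\log^2T\le h^2$. Also, with probability at least $0.9$,
$$\max_{s\le T_0}\psi_s-\psi_{T_0}\le\sum_{t\le T_0}|\zeta_t|\le h.\tag{5}$$

Let $W_t=\sum_{T_0<s\le t}\zeta_s$, and let $\tau$ be its exit time from $(-40h,2h)$, capped at $T$. Optional stopping gives
$$0\le\mathbb EW_\tau\le3h-40h\,\mathbb P(W_\tau\le-40h),$$
so a lower exit has probability at most $3/40$. Before $\tau$, the process $(W_t+40h)^2$ has conditional drift at least $c$. Thus
$$c\,\mathbb E(\tau-T_0)\le\mathbb E(42h+\zeta_*)^2\le(43h)^2 .$$
For $T=\lceil Cn^4\log^2(2n)\rceil$ with $C$ large, this gives $\mathbb P(\tau=T)\le0.1$. With probability greater than $2/3$, both (5) and $W_\tau\ge2h$ hold, and then (4) gives $D\ge h$. ∎

### B. Proof of Theorem 2

*(a) Lower bound:* For $\eta>e^{-2}$ we have $\mathsf T(\eta)\le C^n$, and $T^\star\ge1$ suffices. Otherwise put $\delta=1/\log(1/\eta)\le1/2$. Apply (2) with $\lambda=1$, $R=1+\eta$, $\beta=1-\delta$ and $z=\delta/10$.

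The function $\mu_\beta$ is log-convex, with $\mu_1=1$ and $\mu_{1/2}=\sqrt{2/\pi}$. Hence $\mu_\beta\le(2/\pi)^\delta\le e^{-0.45\delta}$, and the denominator of (2) is at least $1-e^{-\delta/4}\ge\delta/5$. Since $\Delta\le\eta$ and $\eta^{-\delta}=e$, the numerator is at most $(e\eta)^{2n}(10/\delta)^{2n-2}$. So $q\le C^n/\mathsf T(\eta)$, and (3) gives the claim.

*(b) Upper bound:* Since $T^\star$ is nonincreasing, $\mathsf T\ge1$ and $\mathsf T(e^{-40})\le C^n$, we may assume $\eta\le e^{-40}$. Take
$$L=\big\lceil\tfrac n4\log(1/\eta)\big\rceil\ge10n,\qquad T=\big\lceil C_1^n(m+1)^{10}\mathsf T(\eta)\big\rceil .$$
Then $6^L\le6\eta^{-n/2}\le6\sqrt T$, and $T/(nd)^{10}$ is as large as we wish when $C_1$ is large. So Theorem 3(i)–(ii) applies.

Put $\eta'=\eta/5\le10n/L$. We have
$$\eta'\big(\eta'L/(80n)\big)^{2n-1}\ge1600^{-2n}/\mathsf T(\eta).$$
For large $C_1$, Lemma 2(b) with base point $\hat A$ turns the error bound of Theorem 3(i) into
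$$|\log_+\rho_{\hat A}-\log_+\rho_A|\le2\eta/5 .$$
Answer "stable" if and only if an estimate is returned and $\log_+\rho_{\hat A}\le2\eta/5$. Since $\log(1+\eta)>4\eta/5$, the error probability is at most $0.2$ under either hypothesis. ∎

### C. Proof of Theorem 3

The usual least squares bound contains a factor $\log T$, which would spoil the rate (1). We remove it with predictable correction weights, following the decorrelation idea of [11].

Consider a regression $y_t=\Theta z_t+\xi_t$. Here $z_t\in\mathbb R^d$ is $\mathcal F_t$-measurable, and $\xi_t$ is $\mathcal F_{t+1}$-measurable with law $\mathcal N(0,I_n)$ given $\mathcal F_t$. Split $S=B\ell$ samples into $B$ consecutive blocks of length $\ell$. Let $V_b$ be the sum of $z_tz_t^\top$ over block $b$, and $V=\sum_bV_b$. For $\Lambda\ge\log(100n)$, define
$$\mathcal E=\{V_b\succeq\ell I\text{ for all }b,\quad I+V\preceq e^\Lambda I\}.$$
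The self-normalized bound [12, Theorem 1] states that, for each $k$, with probability at least $1-\delta$,
$$\Big\|\sum_t\xi_t[k]z_t\Big\|^2_{(I+V)^{-1}}\le\log\det(I+V)+2\log(1/\delta).$$
Take $\delta=1/(100n)$, and note that $V^{-1}\preceq2(I+V)^{-1}$ on $\mathcal E$. Outside an event of probability $0.01$, the least squares estimate then satisfies, on $\mathcal E$,
$$\|(\hat\Theta_{\rm LS}-\Theta)^\top e_k\|_V^2\le6d\Lambda\quad\text{for all }k.\tag{6}$$

**Lemma 4.** If $B\ge4000(d\Lambda)^3$, there is an estimator $\hat\Theta$ with
$$\mathbb P\big(\mathcal E\cap\{\|\hat\Theta-\Theta\|_F^2>Cnd/S\}\big)\le0.05 .$$

Set $\kappa=100dT(90T)^{2n-1}$ and $\Lambda=\log(1+600\kappa)\le Cn\log T$. Take $B=\lceil4000(d\Lambda)^3\rceil$, $\ell=\lfloor T/(2B)\rfloor$ and $S=B\ell$. The hypothesis on $T$ ensures $\ell\ge3\cdot6^Ld\Lambda$ and $S\ge T/4$.

> **Algorithm 1: Certified identification**
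> 1. Compute the least squares estimate $\bar A$ from times $1,\dots,S$, and put $\bar G=G_L(\bar A)$.
> 2. For times $S+1,\dots,2S$, put $z_t=10\bar G^{-1/2}\tilde x_t$ and $y_t=x_{t+1}$. Abstain if $\mathcal E$ fails.
> 3. Compute $\hat\Theta$ from Lemma 4, and put $\hat A=10\hat\Theta\bar G^{-1/2}$.
> 4. Return $\hat A$ if $G_L(\hat A)\preceq36\bar G$, and abstain otherwise.

*(a) Validity:* Apply Lemma 4 conditionally on $\mathcal F_{S+1}$, with $\Theta=A\bar G^{1/2}/10$. With probability at least $0.95$, either $\mathcal E$ fails or
$$\|(\hat A-A)\bar G^{1/2}\|_F^2\le Cnd/T.\tag{7}$$
Together with the check in step 4, this proves (i).

*(b) Excitation:* Suppose $\rho_A\le1$, and write $G=G_L(A)$. By Lemma 1(b) and Markov's inequality, $\sum_{t\le T}\tilde x_t\tilde x_t^\top\preceq\kappa G$ with probability at least $0.99$.

For the lower bound we use a fourth moment argument, as in [5], [13]. Fix $v$ with $\|v\|_G=1$, and let $Z_t=v^\top\tilde x_t$ and $a=3^{-L-1}/2$. Lemma 3(b) and $e^{-y}\le1-y+y^2/2$ give
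$$\mathbb E[e^{-aZ_t^2}\mid\mathcal F_{t-L}]\le e^{-3a/4}.$$
Take the last $kL$ times of a block, where $k=\lfloor\ell/L\rfloor-1\ge\ell/(2L)$. Iterate this bound within each residue class modulo $L$, and apply Hölder's inequality across classes. This gives $\mathbb E\exp(-\frac aL\sum Z_t^2)\le e^{-3ak/4}$. Since $L\ge10$,
$$\mathbb P\Big(\sum_{t\in\text{block}}Z_t^2<\ell/4\Big)\le e^{-ak/4}\le e^{-\ell/6^L}.$$
A $1/(4\sqrt\kappa)$-net of the unit sphere of $\|\cdot\|_G$ has at most $e^{d\Lambda}$ points, and there are $2B\le e^\Lambda$ blocks. A union bound costs at most $0.01$. On the event of the upper bound, moving to the nearest net point changes $(\sum Z_t^2)^{1/2}$ by at most $1/4$. So, with probability at least $0.98$, the upper bound holds and every block has Gram matrix at least $\ell G/16$.

*(c) No abstention:* On this event, apply (6) to the first half with regressors $4G^{-1/2}\tilde x_t$. Outside probability $0.01$,
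$$\|(\bar A-A)G^{1/2}\|_F^2\le96nd\Lambda/S\le1/(12L).$$
Lemma 2(a) gives $G/6\preceq\bar G\preceq6G$, so $\mathcal E$ holds in step 2. Outside a further probability $0.05$, (7) gives $\|(\hat A-A)G^{1/2}\|^2\le1/(12L)$. Hence $G_L(\hat A)\preceq6G\preceq36\bar G$. This proves (ii).

*(d) Converse:* Property (i) for $L$ implies it for smaller $L$, so we may assume $L\le\log^2T$. By Lemma 2(b), the test of Section III-B would then detect a margin of order $L^{-1}(L/T)^{1/(2n)}$. If $L/\log T\to\infty$, this is of smaller order than (1), contradicting the lower bound of Theorem 2. ∎

### D. Proof of Lemma 1

*(a)* The idea is to compress the gaps in the spectrum of a Lyapunov matrix. Related rescalings are used for the joint spectral radius [14]. To preserve the Lyapunov inequality we use parallel sums [15], as in the interpolation of quadratic norms [16].

By a change of basis, take $Q=I$. Replacing $\Phi$ by $s\Phi$ and letting $s\uparrow1$, we may assume $\rho_A<1$. Then $P=\sum_t\Phi^t(I)\succ0$ satisfies $\Phi(P)\preceq P$. Let $p_1\le\dots\le p_n$ be its eigenvalues and $K=4\theta/\eta$. Write $\mathcal I=\bigcup_i[p_i/K,Kp_i]$ as a union of disjoint intervals $[a_j,b_j]$, and define
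$$f(x)=\exp\int_{\mathcal I}\frac{x}{x+\tau}\frac{d\tau}\tau=\prod_j\frac{1+x/a_j}{1+x/b_j}=1+\sum_jc_j\frac{x}{x+b_j}.$$
All $c_j$ are positive, because the zeros and poles of $f(x)/x$ interlace.

The parallel sum $X:Y=(X^{-1}+Y^{-1})^{-1}$ satisfies
$$v^\top(X:Y)v=\min_{y+z=v}\big(\|y\|_X^2+\|z\|_Y^2\big).$$
It is therefore monotone in both arguments. Splitting $A_k^\top v=A_k^\top y+A_k^\top z$ shows that $\Phi(X:Y)\preceq\Phi(X):\Phi(Y)$. Apply this to each $P(P+b_jI)^{-1}=(P/b_j):I$. Using $\Phi(P)\preceq P$ and $\Phi(I)\preceq e^\theta I$, we obtain
$$\Phi(f(P))\preceq e^\theta f(e^{-\theta}P).$$
For $x\in[e^{-\theta}p_i,p_i]$,
$$\frac{xf'(x)}{f(x)}\ge\int_{p_i/K}^{Kp_i}\frac{x\,d\tau}{(x+\tau)^2}\ge1-\frac{e+1}K\ge1-\frac\eta\theta .$$
Thus $e^\theta f(e^{-\theta}p_i)\le e^\eta f(p_i)$ for every $i$, and $\Phi(f(P))\preceq e^\eta f(P)$.

It remains to bound the condition number of $f(P)$. Its logarithm is
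$$\log\frac{f(p_n)}{f(p_1)}=\int_{\mathcal I}\Big(\frac{p_n}{p_n+\tau}-\frac{p_1}{p_1+\tau}\Big)\frac{d\tau}\tau .$$
The ranges $\tau<p_1$ and $\tau>p_n$ contribute at most $\log2$ each. Each gap $[p_i,p_{i+1}]$ contributes at most $2\log K$. Hence the condition number is at most $4K^{2n-2}$, and
$$\Phi^t(I)\preceq\Phi^t(f(P))/f(p_1)\preceq4K^{2n-2}e^{\eta t}I .$$

*(b)* Let $\theta=10n/L$ and $Q=P_\theta$, so that $\Phi(Q)=e^\theta(Q-I)$. Part (a), with $\theta/2$ in place of $\eta$, gives
$$Q\preceq\Gamma_L+e^{-\theta L}\Phi^L(Q)\preceq\Gamma_L+4\cdot8^{2n-2}e^{-5n}Q\preceq\Gamma_L+Q/2 .$$
So $Q\preceq2\Gamma_L$. Substitute $I=Q-e^{-\theta}\Phi(Q)$ into $P_\eta$, and apply (a) with $\eta/2$:
$$P_\eta=Q+(1-e^{\eta-\theta})\sum_{s\ge1}e^{-\eta s}\Phi^s(Q)\preceq\big(1+(8\theta/\eta)^{2n-1}\big)Q .$$
This proves the first bound. The second is trivial for $t\le L$. For $t>L$, it follows from
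$$\Gamma_t\preceq e^nP_{n/t}\preceq4e^n(80t/L)^{2n-1}\Gamma_L .\qquad∎$$

### E. Proof of Lemma 2

If $0\preceq X\preceq\kappa\Gamma_L(A)$ and $s>0$, Young's inequality gives
$$\Phi_{A'}(X)\preceq(1+s)\Phi_A(X)+(1+1/s)\kappa\epsilon^2I.\tag{8}$$

*(a)* Assume only that $L\epsilon^2\le1/2$, and let $c_t=2(1+1/L)^t$. If $\Gamma_t(A')\preceq c_t\Gamma_t(A)$ and $t<L$, then (8) with $s=1/L$ gives
$$\Gamma_{t+1}(A')\preceq I+c_{t+1}\big(\Phi_A(\Gamma_t(A))+L\epsilon^2I\big)\preceq c_{t+1}\Gamma_{t+1}(A).$$
By induction, $\Gamma_L(A')\preceq6\Gamma_L(A)$. Exchanging $A$ and $A'$ therefore increases $\epsilon^2$ by a factor of at most $6$, which gives the other inequality.

*(b)* Suppose first that $\rho_A\le1$. Apply (8) with $X=P_\eta$, $s=\eta$ and $\kappa=4(80n/(\eta L))^{2n-1}$. Using only $\kappa\epsilon^2\le\eta$,
$$\Phi_{A'}(P_\eta)\preceq(1+\eta)e^\eta(P_\eta-I)+(1+\eta)I\preceq e^{2\eta}P_\eta .$$
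So $\rho_{A'}\le e^{2\eta}$. If $\rho_A>1$, divide both systems by $\sqrt{\rho_A}$, which does not increase $\epsilon$. In both cases, $\log_+\rho_{A'}\le\log_+\rho_A+2\eta$.

The hypothesis implies $6\kappa\epsilon^2\le\eta$ and $L\epsilon^2\le1/12$. By (a), the same argument applies with $A$ and $A'$ exchanged. ∎

### F. Proof of Lemma 3

*(a)* The centered case of the logarithmic bound appears in [17]. In general, $\|Y\|^2$ is a convex combination of variables $(a+bg)^2$ with $a^2+b^2=1$. The functions $y^2$, $-\log y$ and $y^{-1/4}$ are convex, so it suffices to bound their expectations for one such variable.

First, $\mathbb E(a+bg)^4=a^4+6a^2b^2+3b^4\le3$. Second, the density of $a+bg$ on $[-1/2,1/2]$ is bounded uniformly in $(a,b)$, so $\mathbb E|a+bg|^{-1/2}\le C$. Together with $\mathbb Ee^{\xi/4}\le1$, this bounds $\mathbb Ee^{|\xi|/4}$.

For the logarithm, the case $b=0$ is trivial, so let $\nu=a^2/b^2$. The variable $(\sqrt\nu+g)^2$ is distributed as $\chi^2_{1+2\mathsf N}$, where $\mathsf N$ is Poisson with mean $\nu/2$. Since $\mathbb E\log\chi^2_{k+2}-\mathbb E\log\chi^2_k=2/k$,
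$$\frac{d}{d\nu}\mathbb E\log(\sqrt\nu+g)^2=\mathbb E\frac1{1+2\mathsf N}\ge\frac1{1+\nu}.$$
Integrating, and using $b^2=1/(1+\nu)$, gives $\mathbb E\log(a+bg)^2\ge\mathbb E\log g^2$.

*(b)* Given $\mathcal F_j$, the second moment matrix of $x_{j+1}$ is at least $I$. Later ones follow the monotone recursion $X\mapsto\Phi(X)+I$. Since $u_{j+L}$ is independent of $x_{j+L}$, this gives $s^2\ge v^\top G_Lv$.

Given $\mathcal F_j$, the variable $Z$ is affine in each of $L+1$ independent standard Gaussian vectors: $u_{j+1},\dots,u_{j+L}$ and $(w_{j+1},\dots,w_{j+L})$. Let $s_i^2$ be its conditional second moment after the first $i$ are revealed. Then $s_0^2=s^2$ and $s_{L+1}^2=Z^2$.

Each $s_i^2$ is the sum of the squared coefficients of $Z$ as a polynomial in the remaining vectors. These coefficients are affine in the $i$th vector. So (a) applies conditionally to $s_i^2/s_{i-1}^2$, and iterating proves the other two bounds. ∎

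### G. Proof of Lemma 4

Let $K=4^{j_\star}$ be the least power of $4$ that is at least $6d\Lambda$. Put
$$H_b=I+\frac1{KS}\sum_{b'<b}V_{b'},\qquad\alpha_j=\frac{2^{j+4}}S .$$

*(a) Weights:* Fix $i\le d$. Start with residual $r=e_i$ and stage $j=0$. At each block $b$, do the following.

1. While $j<j_\star$ and $\|H_b^{-1}r\|\le2^{-j-1}$, record $q_j=r-H_b^{-1}r$, replace $r$ by $H_b^{-1}r$, and increase $j$ by one. If $j=j_\star$, stop.
2. Put $v=H_b^{-1}r$. Take the longest initial segment of the block whose Gram matrix $U$ satisfies $\alpha_jU\preceq H_b$. On that segment set $\omega_t=\alpha_jv^\top z_t$, and replace $r$ by $r-\sum\omega_tz_t=r-\alpha_jUv$.

All other weights are zero. Each $\omega_t$ is $\mathcal F_t$-measurable.

The potential $\phi=r^\top H_b^{-1}r$ is at most $4^{-j}$ when stage $j$ begins. Step 2 lowers it by at least $\alpha_jv^\top Uv$, because $\alpha_jUH_b^{-1}U\preceq U$ and $H_{b+1}\succeq H_b$. The same step adds $\alpha_j^2v^\top Uv$ to $\sum\omega_t^2$. So, on every sample path,
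$$\sum_t\omega_t^2\le\sum_j\alpha_j4^{-j}\le32/S.\tag{9}$$

*(b) Termination on $\mathcal E$:* A block used in full during stage $j$ lowers $\phi$ by at least $\alpha_j\ell\,4^{-j-1}$. There are at most $2^{-j-2}B$ such blocks in stage $j$, and fewer than $B/2$ in total.

A block that is cut short has $\alpha_jV_b\not\preceq H_b$. Since $\alpha_jS\le8\sqrt K$, this forces
$$\det H_{b+1}\ge\big(1+1/(8K^{3/2})\big)\det H_b .$$
As $\log\det H_b\le d\Lambda$ throughout, there are at most $16K^{3/2}d\Lambda<B/2$ such blocks. The procedure therefore reaches stage $j_\star$.

*(c) The estimator:* Let $q=e_i-\sum_t\omega_tz_t$. On $\mathcal E$ we have $q=r+\sum_jq_j$, where $r$ is the final residual. Since $V\succeq SI$, we have $\|r\|_{V^{-1}}^2\le1/(KS)$.

When $q_j$ is recorded, it equals $(H_b-I)v$ with $v^\top H_bv=\phi\le4^{-j}$. Since $KS(H_b-I)\preceq V$, this gives $\|q_j\|_{V^{-1}}^2\le4^{-j}/(KS)$. Hence $\|q\|_{V^{-1}}\le3/\sqrt{KS}$.

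Define $\hat\Theta e_i=\sum_t\omega_ty_t+\hat\Theta_{\rm LS}\,q$. Then
$$(\hat\Theta-\Theta)e_i=\sum_t\omega_t\xi_t+(\hat\Theta_{\rm LS}-\Theta)q .$$
By (9), each entry of the first term has second moment at most $32/S$. Under (6), each entry of the second is at most $3/\sqrt S$ in absolute value. Summing over the $nd$ entries and applying Markov's inequality proves the lemma. ∎

## IV. Examples

*A small bilinear system:* Take $n=8$, the dimension used in the experiments of [1], with $\rho_0=1$ and $R=1.01$. In (2) we have $\Delta\le0.005$. Choose $z=0.1$ and $\beta=3/4$, for which $\mu_\beta<0.8601$. Then $q<1.1\times10^{-15}$. By (3), every test needs more than $10^{13}$ samples to detect this one percent violation.

*Linear systems:* Suppose $A_1=\dots=A_m=0$ and $\rho_A\ge R$, where $1<R\le R_\star$. In the notation of Section III-A, the states are Gaussian and $\mathbb E\|x_T\|_P^2\ge R^{T-T_0}\,\mathbb E\|x_s\|_P^2$ for $s\le T_0$. Lemma 3(a), Markov's inequality and (4) give
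$$D\ge(T-T_0)\log R-C\log(2n)$$
with probability at least $0.9$. The same test therefore succeeds once $T\log R\ge Cn^2\log T$. The exponential cost in Theorems 1 and 2 comes from the product of input and state.

## V. Conclusions

Marginal mean-square stability makes a bilinear system easy to identify, but the same experiment cannot verify it efficiently. We found that (i) polynomially many samples suffice exactly when the alternative satisfies $R\ge2e^\gamma$, and (ii) the smallest detectable margin has order $(\log T/T)^{1/(2n)}/\log T$.

We have not optimized the polynomial in Theorem 1(ii), nor the constants and the dependence on $m$ in Theorem 2. Our lower bounds concern the independent Gaussian inputs of [1], and a constant input turns the hard pair into linear systems. It remains open whether bounded adaptive inputs can test every bilinear system with polynomially many samples.
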